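# On the Price of Conditioning in Bandit and Derivative-Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to minimize a convex function from $T$ noisy values in dimension $d$ is to run gradient descent on random finite differences. This gives error $\sqrt{\kappa d^2/T}$ for strongly convex and smooth functions of condition number $\kappa$, and $\sqrt[3]{d^2/T}$ when only one of the two properties holds. The standard lower bound for these classes is $\sqrt{d^2/T}$. We prove that in high dimension the upper bounds are the correct ones, up to universal constants and against all algorithms. The minimax optimization error is $\Theta(\sqrt{\kappa d^2/T})$ for all large $T$ whenever $\kappa\lesssim\sqrt d$, and the same holds for average regret whenever $\kappa\lesssim d^{2/3}$. For strongly convex non-smooth functions, and for smooth convex functions, the minimax rate is $\Theta(\sqrt[3]{d^2/T})$, up to $T\approx d^{7/2}$ for error and $T\approx d^4$ for regret. In these ranges we also determine the dependence on the Lipschitz, smoothness and strong convexity parameters. The proof builds on a recent construction of Rajaraman and Han for Lipschitz functions.

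## 1. Introduction

How many noisy function values are needed to minimize a convex function, and how much does curvature help? If only the final point is judged, this problem is called *derivative-free* stochastic convex optimization (SCO). If every query is charged, it is called *bandit* SCO, and performance is measured by average regret.

The basic algorithm for both settings estimates a gradient from values on a small sphere (Nemirovski and Yudin, 1983; Flaxman et al., 2005). Its error is $\sqrt[4]{d^2/T}$ for Lipschitz functions and $\sqrt[3]{d^2/T}$ for strongly convex or smooth functions. When both properties hold, with condition number $\kappa$, it is $\sqrt{\kappa d^2/T}$ (Agarwal et al., 2010; Saha and Tewari, 2011; Akhavan et al., 2020).

Shamir (2013) proved an $\Omega(\sqrt{d^2/T})$ lower bound, which settles the case of constant $\kappa$. He left open the rate for strongly convex non-smooth functions, the rate for general convex functions, and the dependence on the problem parameters. He suspected that the upper bounds were the loose side.

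For very long horizons this suspicion was right. Error $\tilde O(d^{3/2}/\sqrt T)$ is now attainable without any curvature assumption (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). In fixed dimension, therefore, neither a polynomial dependence on $\kappa$ nor the exponent $1/3$ is necessary. Hu et al. (2016) showed that the exponent $1/3$ is a barrier for methods that use only bias and variance bounds on gradient estimates, but their result does not restrict other algorithms.

The work closest to ours is that of Rajaraman and Han (2026). For Lipschitz convex functions, they showed that $\sqrt[4]{d^2/T}$ is the optimal regret up to logarithmic factors when $d^2\lesssim T\lesssim d^{10/3}$. For long horizons they obtained lower bounds $\tilde\Omega(d^{5/4}/\sqrt T)$ on error and $\tilde\Omega(d^{4/3}/\sqrt T)$ on regret. See He and Zhang (2026) and arXiv:2612.50388 for subsequent work. To our knowledge, the corresponding questions under curvature assumptions have remained open.

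Our contributions are as follows (see also Table 1).

- **The condition number.** For strongly convex and smooth functions, the factor $\sqrt\kappa$ is necessary for error up to $\kappa\approx\sqrt d$, and for regret up to $\kappa\approx d^{2/3}$. This holds for arbitrarily large $T$, so no initial phase of preconditioning can remove the factor.
- **Strong convexity or smoothness alone.** For each of these classes, $\sqrt[3]{d^2/T}$ is the minimax rate over a polynomially long range of horizons. Beyond that range, the error is $\Omega(d^{5/4}/\sqrt T)$ and the regret is $\Omega(d^{4/3}/\sqrt T)$.
- **All parameters at once.** These results are cases of one theorem, which covers any combination of Lipschitz, smoothness and strong convexity parameters and loses no logarithmic factors.

| Function type | Minimax rate | Tight for error when | Tight for regret when |
|---|---|---|---|
| Str. convex and smooth | $\sqrt{\kappa d^2/T}$ | $\kappa\lesssim d^{1/2}$, $T$ large | $\kappa\lesssim d^{2/3}$, $T$ large |
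| Str. convex | $\sqrt[3]{d^2/T}$ | $d^2\lesssim T\lesssim d^{7/2}$ | $d^2\lesssim T\lesssim d^{4}$ |
| Smooth | $\sqrt[3]{d^2/T}$ | $d^2\lesssim T\lesssim d^{7/2}$ | $d^2\lesssim T\lesssim d^{4}$ |
| Convex | $\sqrt[4]{d^2/T}$ | $d^2\lesssim T\lesssim d^{3}$ | $d^2\lesssim T\lesssim d^{10/3}$ |

*Table 1: Rates that are tight up to constants. In the first row $\kappa\ge64$. In the other rows the function parameters are fixed. The upper bounds are classical, and the lower bounds in the last row are due to Rajaraman and Han up to logarithms.*

Our hard functions adapt those of Rajaraman and Han. Three ideas are theirs: hiding the signal in a tube around an unknown linear map, joining the pieces by a soft maximum, and tracking the posterior Fisher information of the map. We build a version of the tube that is globally smooth and strongly convex, with condition number matched to its aspect ratio. We analyze it by discarding well-explored directions one at a time, which gives a short proof with constant-factor losses.

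Section 2 sets up the problem. Section 3 treats strongly convex and smooth functions and contains the main argument. Section 4 derives the result for all parameter values, and Section 5 discusses what remains open. Appendix A considers higher-order smoothness, and Appendix B contains the remaining proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A function $F$ is $\lambda$-strongly convex and $\mu$-smooth if, for all $w,w'$ and every subgradient $g$ at $w$,
$$\tfrac\lambda2\|w'-w\|^2\le F(w')-F(w)-\langle g,w'-w\rangle\le\tfrac\mu2\|w'-w\|^2 .$$

Let $\mathcal F(L,\lambda,\mu)$ be the class of such functions on $\mathbb R^d$ that are $L$-Lipschitz on the ball of radius 2 and have a global minimizer $w^*$ in the unit ball. We assume
$$0<L\le1,\qquad 0\le\lambda\le L/4,\qquad \lambda\le\mu\le\infty,\qquad \mu>0 .$$
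Taking $\lambda=0$ or $\mu=\infty$ removes the corresponding requirement.

In round $t=1,\dots,T$, a possibly randomized strategy queries any $w_t\in\mathbb R^d$ and observes $v_t=F(w_t)+\xi_t$. The $\xi_t$ are independent standard Gaussians, although the upper bound uses only their first two moments. The strategy then returns a point $\bar w$. Its *optimization error* and *average regret* are
$$\mathbb E[F(\bar w)-F(w^*)]\qquad\text{and}\qquad \mathbb E\Big[\frac1T\sum_{t=1}^TF(w_t)-F(w^*)\Big].$$
We denote their minimax values over $\mathcal F(L,\lambda,\mu)$ by $\mathrm{Err}_T$ and $\mathrm{Reg}_T$. Returning the average query shows that $\mathrm{Err}_T\le\mathrm{Reg}_T$.

Two length scales matter at accuracy $\epsilon$:
$$R(\epsilon)=\min\{1,\sqrt{\epsilon/\lambda}\},\qquad r(\epsilon)=\max\{\epsilon/L,\sqrt{\epsilon/\mu}\}.$$
The first is roughly how far an $\epsilon$-optimal point can be from $w^*$. The second is how far one can perturb a query at a cost of $\epsilon$. We call
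$$\kappa(\epsilon)=\frac{R(\epsilon)^2}{r(\epsilon)^2}=\min\Big\{\frac{L^2}{\epsilon^2},\ \frac{\mu}{\epsilon},\ \frac{L^2}{\lambda\epsilon},\ \frac\mu\lambda\Big\}$$
the *effective condition number*. It is non-increasing in $\epsilon$, and $\kappa(\epsilon/2)\le4\kappa(\epsilon)$.

The equation $T=d^2\kappa(\epsilon)/\epsilon^2$ has the unique solution
$$\epsilon_T=\min\left\{\sqrt[4]{\frac{L^2d^2}{T}},\ \sqrt[3]{\frac{\mu d^2}{T}},\ \sqrt[3]{\frac{L^2d^2}{\lambda T}},\ \sqrt{\frac{\mu d^2}{\lambda T}}\right\},\tag{1}$$
which is the best of the four classical rates. We put $\kappa_T=\kappa(\epsilon_T)$, so that $\epsilon_T=\sqrt{\kappa_Td^2/T}$.

## 3. Strongly Convex and Smooth Functions

Suppose that $\kappa=\mu/\lambda$ is finite. Then $\kappa(\epsilon)=\kappa$ for $\epsilon\le\min\{\lambda,L^2/\mu\}$, and so $\epsilon_T=\sqrt{\kappa d^2/T}$ for all large $T$.

### 3.1 Upper Bounds

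The upper bound is classical. We include a version without logarithmic factors, which combines the spherical gradient estimate with epochs in the style of Hazan and Kale (2011). It applies to all parameter values.

> **Algorithm 1.** Let $\Delta=\min\{L,\mu\}$ and $w=0$. For $j=1,2,\dots$, until the budget is exhausted:
>
> 1. Set $\delta_j=2^{-j}\Delta$, $\ r=r(\delta_j)$, $\ \eta=\delta_jr^2/d^2$ and $N_j=\lceil8d^2\kappa(\delta_j)/\delta_j^2\rceil$.
> 2. Repeat $N_j$ times: draw $z$ uniformly from the unit sphere, observe values $v_\pm$ at $w\pm rz$, and replace $w$ by the projection of $w-\eta\frac d{2r}(v_+-v_-)z$ onto the unit ball.
> 3. Replace $w$ by the average of the $N_j$ points around which this epoch queried.

**Theorem 1.** *For every class $\mathcal F(L,\lambda,\mu)$ and every $T$, we have $\mathrm{Err}_T\le\mathrm{Reg}_T\le1152\,\epsilon_T$.*

The proof appears in Appendix B.

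### 3.2 Lower Bounds

Algorithm 1 searches a region of radius $R$ using perturbations of radius $r$, and pays a factor $m=R/r$ for doing so. The next theorem shows that every strategy must pay this factor.

**Theorem 2.** *Let $d\ge8$, $T\ge1$, $m\ge1$ and $R>0$, and put $\epsilon=10^{-4}m\lfloor d/2\rfloor/\sqrt T$. There is a family of infinitely differentiable functions*
$$F(w)=F_0(w)+\frac{\epsilon}{2R^2}\|w\|^2$$
*such that $F_0$ is convex and $(4m\epsilon/R)$-Lipschitz, $F$ is $(40m^2\epsilon/R^2)$-smooth, and $\|w^*\|\le R$. For every querying strategy:*

*(a) if $m\le d^{1/4}$, some member of the family forces optimization error at least $0.01\epsilon$;*

*(b) if $m\le d^{1/3}$, some member of the family forces average regret at least $0.01\epsilon$.*

These functions have condition number at most $\kappa=40m^2$, so the bound has order $\sqrt{\kappa d^2/T}$.

To describe the family, let $n=\lfloor d/2\rfloor\ge4$. For $w\in\mathbb R^d$, let $x$ be its first $n$ coordinates and $y$ the next $n$. The unknown parameters are a vector $u\in\mathbb R^n$ and a matrix $W\in\mathbb R^{n\times n}$, with $\|u\|\le1$ and $\|W\|\le1$. Write $\rho=\|y-Wx\|$, and define
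$$a(w)=-\langle u,x\rangle,\qquad b(w)=\sqrt{1+m^2\rho^2}-3,\qquad c(w)=4m\big(\sqrt{1+\|w\|^2}-2\big).$$

Fix an even, infinitely differentiable probability density $\psi\le1$ supported on $[-1,1]$, and let $h=|\cdot|*\psi$. Then
$$M(s,t)=\tfrac12\big(s+t+h(s-t)\big)$$
is a smoothed maximum, equal to $\max\{s,t\}$ whenever $|s-t|\ge1$. We set
$$G_0=M(M(a,b),c),\qquad G(w)=G_0(w)+\tfrac12\|w\|^2,\qquad F(w)=\epsilon\,G(w/R).$$

To optimize $G$ one must estimate $u$. However, $b$ masks $u$ outside the tube $\{\rho\lesssim1/m\}$. A strategy that does not know $W$ can reliably stay in the tube only by taking $\|x\|\lesssim1/m$, and it then needs $m^2n^2/\epsilon^2$ queries. Learning $W$ instead takes $n^3/(m\epsilon)^2$ queries. The term $c$ masks both parameters far from the origin, so distant queries do not help.

The following lemma collects the properties we need. All three lemmas in this section are proved in Appendix B.

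**Lemma 3.** *Suppose $\|u\|\le1$ and $\|W\|\le1$.*

*(i) $G_0$ is convex, $4m$-Lipschitz and $38m^2$-smooth, and $G$ is minimized in the unit ball.*

*(ii) For all $w$,*
$$G(w)-\min G\ge\tfrac12\|x-u\|^2-\tfrac14\|u\|^2\qquad\text{and}\qquad G(w)-\min G\ge m\rho-3 .$$

*(iii) We have $\nabla_WG(w)=qx^\top$ and $\nabla_uG(w)=px$, for a vector $q$ and a scalar $p$ satisfying*
$$\|q\|\le m\,\mathbf 1\{\|w\|\le4\},\qquad |p|\le\mathbf 1\{\|w\|\le4,\ \rho\le8/m\}.$$

The difficulty is that a strategy can cheaply learn $Wx$ for a few directions $x$, and then query far along the tube in those directions. The total Fisher information about $u$ can therefore be large. We will concede such directions to the strategy and show that there are few of them.

**Proof of Theorem 2.** The regularity claims follow from Lemma 3(i). By rescaling the queries, we may take $R=1$. We prove the bounds for deterministic strategies, on average over a random choice of $(W,u)$. Averaging over a strategy's internal randomness then gives the theorem.

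*The prior.* Draw $u$ and $W$ independently. The coordinates of $\sqrt n\,u$ are independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. The density of $W$ is proportional to $(1-\|W\|)_+^2\exp(-8n\|W\|_F^2)$. Thus $\|u\|\le1$ and $\|W\|\le1$, and direct integration gives
$$\mathbb E\|u\|^2=\frac13-\frac2{\pi^2}<0.131 .\tag{2}$$

*The scores.* Let $\mathbb E_t$ denote expectation given $v_1,\dots,v_t$. Let $S_t\in\mathbb R^{n\times n}$ and $s_t\in\mathbb R^n$ be the gradients, in $W$ and in $u$, of the log posterior density after $t$ rounds. The queries are functions of the observations, so they stay fixed under this differentiation. By Lemma 3(iii),
$$S_t=S_{t-1}+\epsilon\,\xi_t\,q_tx_t^\top,\qquad s_t=s_{t-1}+\epsilon\,\xi_t\,p_tx_t .\tag{3}$$

The posterior density is Lipschitz and compactly supported. We may therefore integrate by parts. For continuously differentiable vector fields $V$, which may depend on $v_1,\dots,v_t$,
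$$\mathbb E_t[\operatorname{div}_WV]=-\mathbb E_t\langle V,S_t\rangle,\qquad \mathbb E_t[\operatorname{div}_uV]=-\mathbb E_t\langle V,s_t\rangle.\tag{4}$$

*Discarding directions.* We define orthogonal projections $I=P_0\succeq P_1\succeq\dots\succeq P_T$ on $\mathbb R^n$. If $P_{t-1}x_t\ne0$, let $e_t=P_{t-1}x_t/\|P_{t-1}x_t\|$. If in addition
$$\mathbb E_{t-1}\|S_{t-1}e_t\|^2>10^4n^2,$$
we *discard* $e_t$ by setting $P_t=P_{t-1}-e_te_t^\top$. In all other cases we set $P_t=P_{t-1}$. Define
$$\ell_t=\|P_tx_t\|\,\mathbf 1\{\|w_t\|\le4\},\qquad \rho_t=\|y_t-Wx_t\|.$$
Both $P_t$ and $\ell_t$ are determined by $v_1,\dots,v_{t-1}$, and $\ell_t\le4$.

The first key lemma says that a query with a large component in the remaining directions is unlikely to be near the tube.

**Lemma 4.** *Whenever $\ell_t>0$, we have $\ell_t^2\,\mathbb E_{t-1}[\rho_t^{-2}]\le4\cdot10^4$.*

The second bounds the number of discarded directions, and the information about $u$ in the remaining ones.

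**Lemma 5.** *Let $J=\epsilon^2m^2\sum_{t=1}^T\mathbb E\ell_t^2$. Then*
$$\mathbb E[n-\operatorname{tr}P_T]\le\frac{75n^3+J}{10^4n^2},\qquad \mathbb E\|P_Ts_T\|^2\le\pi^2n^2+\epsilon^2\sum_{t=1}^T\mathbb E\big[\ell_t^2\,\mathbf 1\{\rho_t\le8/m\}\big].$$

*Few directions are discarded.* We show that we may assume $J\le25n^3$. Recall that $\epsilon^2T=10^{-8}m^2n^2$ and $d\le3n$.

In case (a), the bound $\ell_t\le4$ gives
$$J\le16\epsilon^2m^2T=16\cdot10^{-8}m^4n^2\le25n^3 .$$

In case (b), we may assume that the average regret under the prior is at most $\epsilon$, since otherwise there is nothing to prove. Lemma 3(ii) then gives $\sum_t\mathbb E\rho_t\le4T/m$. By Lemma 4 and Jensen's inequality, $\ell_t\le200\,\mathbb E_{t-1}\rho_t$. Together with $\ell_t\le4$, this yields $\ell_t^2\le800\,\mathbb E_{t-1}\rho_t$. Hence
$$J\le3200\,\epsilon^2mT=3200\cdot10^{-8}m^3n^2\le25n^3 .$$

In both cases, Lemma 5 implies
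$$\mathbb E\operatorname{tr}P_T\ge0.99\,n.\tag{5}$$

*Little is learned in the remaining directions.* We have $\mathbf 1\{\rho_t\le8/m\}\le64/(m\rho_t)^2$. Lemmas 4 and 5 therefore give
$$\mathbb E\|P_Ts_T\|^2\le\pi^2n^2+\frac{256\cdot10^4\,\epsilon^2T}{m^2}=(\pi^2+0.0256)\,n^2\le10n^2.\tag{6}$$

*Conclusion.* Let $\bar w$ be the returned point in case (a), and the average query in case (b). Let $\bar x$ be its first $n$ coordinates. As in the proof of the van Trees inequality (Gill and Levit, 1995), apply (4) to $V=P_T(u-\bar x)$ and use Cauchy–Schwarz:
$$\mathbb E\operatorname{tr}P_T=-\mathbb E\langle u-\bar x,P_Ts_T\rangle\le\sqrt{\mathbb E\|u-\bar x\|^2}\,\sqrt{\mathbb E\|P_Ts_T\|^2}.$$
By (5) and (6), $\mathbb E\|u-\bar x\|^2\ge0.098$. Lemma 3(ii) and (2) now yield
$$\mathbb E[F(\bar w)-F(w^*)]\ge\epsilon\Big(\frac{0.098}2-\frac{0.131}4\Big)>0.01\epsilon .$$
This proves (a). In case (b), convexity shows that the average regret is at least the left-hand side. ∎

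## 4. Functions Without Smoothness or Strong Convexity

The functions in Theorem 2 have a small Lipschitz constant as well as a controlled condition number. The same family therefore serves for every class, once $m$ and $R$ are chosen according to the target accuracy.

**Theorem 6.** *There are universal constants $c,C>0$ with the following property. For every class $\mathcal F(L,\lambda,\mu)$, every $d\ge8$ and every $T$ with $\kappa_T\ge64$,*
$$c\min\Big\{\epsilon_T,\frac{d^{5/4}}{\sqrt T}\Big\}\le\mathrm{Err}_T\le C\epsilon_T,\qquad c\min\Big\{\epsilon_T,\frac{d^{4/3}}{\sqrt T}\Big\}\le\mathrm{Reg}_T\le C\epsilon_T,$$
*where $\epsilon_T$ is given by (1). In particular, $\mathrm{Err}_T=\Theta(\epsilon_T)$ if $\kappa_T=O(\sqrt d)$, and $\mathrm{Reg}_T=\Theta(\epsilon_T)$ if $\kappa_T=O(d^{2/3})$.*

**Proof.** The upper bounds are Theorem 1. For the lower bounds, let $\alpha=1/4$ for error and $\alpha=1/3$ for regret. Apply Theorem 2 with
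$$m=\min\{\sqrt{\kappa_T}/8,\ d^\alpha\}\ge1,\qquad \epsilon=10^{-4}m\lfloor d/2\rfloor/\sqrt T,\qquad R=R(\epsilon).$$
Since $\epsilon\le\epsilon_T$, we have $\kappa(\epsilon)\ge\kappa_T$. Hence $m/R\le1/(8r)$, where $r=r(\epsilon)$.

We check that the resulting functions belong to the class.

- The minimizer has norm at most $R\le1$.
- The strong convexity parameter is at least $\epsilon/R^2=\max\{\epsilon,\lambda\}\ge\lambda$.
- The smoothness parameter is at most $40m^2\epsilon/R^2\le\epsilon/r^2\le\mu$.
- We have $\epsilon\le m\epsilon/R\le\epsilon/(8r)\le L/8$. On the ball of radius 2, the Lipschitz constant is therefore at most $4m\epsilon/R+2\max\{\epsilon,\lambda\}\le L$.

Finally, $0.01\epsilon$ is at least a universal constant times
$$\frac d{\sqrt T}\min\{\sqrt{\kappa_T},d^\alpha\}=\min\Big\{\epsilon_T,\frac{d^{1+\alpha}}{\sqrt T}\Big\}.\qquad∎$$

For example, take the strongly convex class $\mathcal F(1,\frac14,\infty)$ or the smooth class $\mathcal F(1,0,1)$. Once $T$ exceeds a constant multiple of $d^2$, we have $\epsilon_T=\Theta(\sqrt[3]{d^2/T})$ and $\kappa_T=\Theta(\sqrt[3]{T/d^2})$. For both classes,
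$$\mathrm{Err}_T=\Omega\left(\min\left\{\sqrt[3]{\frac{d^2}T},\frac{d^{5/4}}{\sqrt T}\right\}\right),\qquad \mathrm{Reg}_T=\Omega\left(\min\left\{\sqrt[3]{\frac{d^2}T},\frac{d^{4/3}}{\sqrt T}\right\}\right).$$
The first term is the smaller one for $T\le d^{7/2}$ and $T\le d^4$ respectively. This gives the middle rows of Table 1. The class $\mathcal F(1,0,\infty)$ gives the last row.

## 5. Discussion

In high dimension, one quantity governs all four function classes. Reaching accuracy $\epsilon$ takes $\Theta(d^2\kappa(\epsilon)/\epsilon^2)$ queries, and finite-difference gradient descent attains this. The proof also explains why adapting to the shape of the function does not help in this regime: learning the shape costs at least as much as optimizing without it.

We have not determined the rates for all $d$ and $T$. Once $\kappa_T$ exceeds $\sqrt d$ for error, or $d^{2/3}$ for regret, our lower bounds stop growing with $\kappa_T$. We prove no matching upper bound there. Some saturation must occur by $\kappa_T\approx d$, up to logarithms and lower-order terms, because of the $\tilde O(d^{3/2}/\sqrt T)$ algorithms cited in the introduction. We have also considered only bounds in expectation, and our result for higher-order smoothness in Appendix A leaves a gap in the exponent.

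## Appendix A. Results for Highly Smooth Functions

With a fixed strong convexity parameter, bounded higher derivatives allow errors much smaller than $\sqrt{d^2/T}$ (see Zhang et al., 2026, for the sharp rates). Without strong convexity, we show that no finite number of bounded derivatives suffices even to reach $\sqrt{d^2/T}$.

For an integer $\beta\ge2$, let $\mathcal F_\beta$ consist of the functions in $\mathcal F(1,0,\infty)$ whose derivatives of orders $2,\dots,\beta$ along every unit-speed line are bounded by 1 in absolute value.

**Theorem 7.** *There are constants $c_\beta,C_\beta>0$ such that, for $d\ge8$ and $T\ge C_\beta d^2$, the minimax optimization error over $\mathcal F_\beta$ is at least*
$$c_\beta\min\left\{\Big(\frac{d^2}T\Big)^{\frac{\beta}{2\beta+2}},\ \frac{d^{5/4}}{\sqrt T}\right\}.$$

For comparison, the upper bound of Bach and Perchet (2016) has exponent $\frac{\beta-1}{2\beta}$. This is our exponent with one fewer derivative.

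**Proof.** Along a unit-speed line, the function $z\mapsto\sqrt{1+\|z\|^2}$ has the form $\sqrt{\tau^2+(t-t_0)^2}$ with $\tau\ge1$. Its derivative of each order $k\ge1$ is thus bounded by a constant depending only on $k$. It follows that the $k$-th derivatives of $a$, $b$ and $c$ along unit-speed lines are $O_k(m^k)$. All derivatives of $h$ of positive order are bounded, so the chain rule gives the same estimate for $G_0$.

Consequently, there is a constant $A_\beta\ge1$ such that the functions of Theorem 2, with $R=1$, lie in $\mathcal F_\beta$ whenever $A_\beta\epsilon m^\beta\le1$. Since $\epsilon\le md/\sqrt T$, this holds for
$$m=\min\left\{\Big(\frac{\sqrt T}{A_\beta d}\Big)^{\frac1{\beta+1}},\ d^{1/4}\right\}.$$
We have $m\ge1$ when $T\ge A_\beta^2d^2$. Theorem 2(a) gives the result. ∎

## Appendix B. Additional Proofs

### B.1 Proof of Theorem 1

We have $F(0)-F(w^*)\le\Delta$. If $\epsilon_T>\Delta$, it suffices to query the origin in every round. Assume therefore that $\epsilon_T\le\Delta$, and run Algorithm 1.

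Fix an epoch $j$, and write $\delta=\delta_j$, $r=r(\delta)$ and $R=R(\delta)$. Since $\delta\le\Delta$, we have $\kappa(\delta)\ge1$, and so $r\le R\le1$. For $\|w\|\le1$ and $\|z\|\le1$,
$$0\le\tfrac12\big(F(w+rz)+F(w-rz)\big)-F(w)\le\min\{Lr,\mu r^2/2\}\le\delta.\tag{7}$$

Let $F_r(w)$ be the average of $F$ over the ball of radius $r$ around $w$. It is convex, and $F\le F_r\le F+\delta$ on the unit ball by (7). The estimate $g=\frac d{2r}(v_+-v_-)z$ has conditional mean $\nabla F_r(w)$ (Flaxman et al., 2005), and
$$\mathbb E\|g\|^2\le\frac{d^2}{4r^2}(4L^2r^2+2)\le\frac{2d^2}{r^2}.$$

Suppose inductively that the epoch starts from a point of expected error at most $8\delta$. This holds for $j=1$. The expected squared distance from this point to $w^*$ is then at most $\min\{4,16\delta/\lambda\}\le16R^2$. The standard bound for projected stochastic gradient descent shows that the iterates $w^{(1)},\dots,w^{(N_j)}$ satisfy
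$$\frac1{N_j}\sum_i\mathbb E\big[F_r(w^{(i)})-F_r(w^*)\big]\le\frac{16R^2}{2\eta N_j}+\frac{\eta d^2}{r^2}\le2\delta .$$

The iterates thus have average expected error at most $3\delta$ for $F$. By convexity, the next epoch starts with expected error at most $3\delta_j\le8\delta_{j+1}$, which closes the induction. By (7), the queries have average expected error at most $4\delta$. The total regret of the epoch is therefore at most
$$8N_j\delta_j\le72\,d^2\kappa(\delta_j)/\delta_j .$$

Let $k$ be the last epoch started. If $k\ge2$, then $T\ge N_{k-1}$, which implies $\delta_{k-1}\ge\epsilon_T$. If $k=1$, the same inequality holds with $\delta_0=\Delta$. Hence $\delta_k\ge\epsilon_T/2$. Bounding the last epoch by a complete one, the total regret is at most
$$\sum_{j\le k}\frac{72\,d^2\kappa(\delta_j)}{\delta_j}\le\frac{144\,d^2\kappa(\delta_k)}{\delta_k}\le\frac{1152\,d^2\kappa(\epsilon_T)}{\epsilon_T}=1152\,T\epsilon_T .\qquad∎$$

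### B.2 Proof of Lemma 3

We have $|h'|\le1$ and $0\le h''=2\psi\le2$. Hence $M$ is convex, and its two partial derivatives are nonnegative and sum to one. Also $\max\{s,t\}\le M(s,t)\le\max\{s,t\}+\frac12$.

*(i)* If $f$ and $g$ are convex, then so is $M(f,g)$. Its gradient is a convex combination of $\nabla f$ and $\nabla g$. Its Hessian is the same combination of their Hessians, plus
$$\tfrac12h''(f-g)\,(\nabla f-\nabla g)(\nabla f-\nabla g)^\top .$$
The functions $a,b,c$ are convex. Their gradient norms are at most $1$, $\sqrt2m$ and $4m$, and their Hessian norms are at most $0$, $2m^2$ and $4m$.

Thus $M(a,b)$ is $\sqrt2m$-Lipschitz, with Hessian norm at most $2m^2+(1+\sqrt2)^2m^2\le8m^2$. In turn, $G_0$ is $4m$-Lipschitz, with Hessian norm at most $8m^2+(4+\sqrt2)^2m^2\le38m^2$.

At the origin, $a=0$, $b=-2$ and $c\le-4$. So $G_0=a$ in a neighborhood of the origin, and $\|\nabla G(0)\|=\|u\|\le1$. Since $G$ is 1-strongly convex, its minimizer lies in the unit ball.

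*(ii)* Let $w^\circ$ have $x=u/2$ and $y=Wu/2$, with any remaining coordinate equal to zero. Then $\|w^\circ\|^2\le\|u\|^2/2$. At this point $a=-\|u\|^2/2\ge-\frac12$, $b=-2$ and $c\le-3$. Hence $G_0(w^\circ)=a(w^\circ)$, and
$$\min G\le G(w^\circ)\le-\tfrac14\|u\|^2\le0 .$$
Both claims now follow, because for every $w$,
$$G(w)\ge a(w)+\tfrac12\|x\|^2=\tfrac12\|x-u\|^2-\tfrac12\|u\|^2\qquad\text{and}\qquad G(w)\ge b(w)\ge m\rho-3 .$$

*(iii)* Only $a$ depends on $u$, and only $b$ depends on $W$. Their gradients are
$$\nabla_ua=-x,\qquad \nabla_Wb=-\frac{m^2(y-Wx)}{\sqrt{1+m^2\rho^2}}\;x^\top .$$
The chain rule multiplies each by a number in $[0,1]$. This gives the stated forms, with $|p|\le1$ and $\|q\|\le m$.

If $\|w\|>4$, then $M(a,b)\le\sqrt2m\|w\|+\frac12$, whereas $c\ge4m(\|w\|-2)\ge2m\|w\|$. So $c>M(a,b)+1$, and both multipliers vanish. If $\|w\|\le4$ and $\rho>8/m$, then $b>5\ge a+1$, and the multiplier of $\nabla_ua$ vanishes. ∎

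### B.3 Proof of Lemma 4

If $e_t$ is discarded, then $P_tx_t=0$. So $\ell_t>0$ implies that $e_t$ is defined and is not discarded. In that case,
$$\langle e_t,x_t\rangle=\ell_t\qquad\text{and}\qquad\mathbb E_{t-1}\|S_{t-1}e_t\|^2\le10^4n^2 .$$

We follow the usual proof of Hardy's inequality. For $\delta>0$, define $\phi(z)=z/(\|z\|^2+\delta)$ on $\mathbb R^n$. Then
$$\operatorname{div}\phi(z)\ge\frac{n-2}{\|z\|^2+\delta},\qquad\|\phi(z)\|^2\le\frac1{\|z\|^2+\delta}.$$
The matrix field $V(W)=\phi(Wx_t-y_t)\,e_t^\top$ satisfies
$$\operatorname{div}_WV=\langle e_t,x_t\rangle\,(\operatorname{div}\phi)(Wx_t-y_t).$$

Put $A=\mathbb E_{t-1}[(\rho_t^2+\delta)^{-1}]$. By (4) and Cauchy–Schwarz,
$$(n-2)\,\ell_tA\le-\mathbb E_{t-1}\big\langle\phi(Wx_t-y_t),\,S_{t-1}e_t\big\rangle\le100\,n\sqrt A .$$
Since $n\ge4$, we get $\ell_t^2A\le10^4n^2/(n-2)^2\le4\cdot10^4$. Letting $\delta\downarrow0$ and using monotone convergence proves the lemma. ∎

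### B.4 Proof of Lemma 5

We first bound the Fisher information of the prior. The density $\cos^2(\pi s/2)$ has Fisher information $\int_{-1}^1\pi^2\sin^2(\pi s/2)\,ds=\pi^2$. Rescaling and summing over coordinates gives $\mathbb E\|s_0\|^2=\pi^2n^2$.

Let $\gamma$ be the law of an $n\times n$ matrix with independent $N(0,\frac1{16n})$ entries, and let $\chi(W)=(1-\|W\|)_+$. A standard Gaussian $n\times n$ matrix has expected spectral norm at most $2\sqrt n$ (Davidson and Szarek, 2001). Thus $\mathbb E_\gamma\|W\|\le\frac12$, and so $\mathbb E_\gamma\chi^2\ge\frac14$.

The prior of $W$ has density $\chi^2/\mathbb E_\gamma\chi^2$ with respect to $\gamma$. We have $\chi\le1$, $\|\nabla\chi\|_F\le1$ almost everywhere, and $\mathbb E_\gamma\|W\|_F^2=n/16$. Therefore, for $n\ge4$,
$$\mathbb E\|S_0\|_F^2\le4\,\mathbb E_\gamma\|2\nabla\chi-16n\chi W\|_F^2\le4\,(2+4n^{3/2})^2\le75n^3 .$$

Now consider round $t$. The noise $\xi_t$ is centered, has unit variance, and is independent of $(W,u,v_1,\dots,v_{t-1})$. Hence (3) and Lemma 3(iii) give
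$$\mathbb E\|S_tP_t\|_F^2\le\mathbb E\|S_{t-1}P_t\|_F^2+\epsilon^2m^2\,\mathbb E\ell_t^2,\tag{8}$$
$$\mathbb E\|P_ts_t\|^2\le\mathbb E\|P_ts_{t-1}\|^2+\epsilon^2\,\mathbb E\big[\ell_t^2\,\mathbf 1\{\rho_t\le8/m\}\big].\tag{9}$$

Let $D_t$ be the event that a direction is discarded in round $t$. On $D_t$,
$$\|S_{t-1}P_t\|_F^2=\|S_{t-1}P_{t-1}\|_F^2-\|S_{t-1}e_t\|^2,$$
and off $D_t$ we have $P_t=P_{t-1}$. The event $D_t$ is determined by $v_1,\dots,v_{t-1}$, so the discarding rule implies
$$\mathbb E\|S_{t-1}P_t\|_F^2\le\mathbb E\|S_{t-1}P_{t-1}\|_F^2-10^4n^2\Pr(D_t).$$
Substituting this into (8) and summing over $t$ gives
$$10^4n^2\sum_{t=1}^T\Pr(D_t)\le75n^3+J .$$
Each discarded direction lowers $\operatorname{tr}P_t$ by one, so this is the first claim.

For the second claim, the projections are nested, so $\|P_ts_{t-1}\|\le\|P_{t-1}s_{t-1}\|$. Summing (9) over $t$ completes the proof. ∎
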